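\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dif}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[An axiomatic characterization of the trembling hand]{An axiomatic characterization of the ``trembling hand'' for mean field games with scalar coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean field games in which players interact through one real number and respond to it by a bounded Lipschitz vector field. Graber proposed to select among their equilibria by a vanishing noise, and regarded this as one modeling choice among many. We determine all selection rules on this class that satisfy four axioms: agreement with Nash equilibrium over short horizons, a sure-thing principle for subgames, stability with respect to the best response, and independence of the origin of the coupling parameter. The axioms do not mention noise, conservation or entropy. Up to the breaking of ties, the rules form a family indexed by $\kappa\in[-\infty,\infty]$. Those with finite $\kappa$ are limits of a risk-sensitive trembling hand, and Graber's rule, $\kappa=0$, is the only one that is symmetric under a change of sign. We also show that no rule obeying the sure-thing principle can always select a Nash equilibrium. The same example disproves a conjecture of Graber, which we prove when the coupling is monotone in either direction.
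\end{abstract}

\maketitle

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL07} and to Huang, Malham\'e and Caines \cite{HMC06}, describe Nash equilibria among a continuum of small players. Without monotonicity such a game may have many equilibria, and the theory predicts nothing until one is singled out. The usual remedy is to perturb the game so that its equilibrium is unique, and then to remove the perturbation. This has been carried out for two-state and linear quadratic models \cite{CDFP19,DT20,CD26}, for finite state potential games \cite{CD22}, and recently for submodular potential games \cite{DJS26}. A refinement closer to Selten's original one \cite{Sel75} is developed in \cite{CDZ26}.

Our starting point is the work of Graber \cite{Gra25a}. It concerns a class of games from \cite{GM24}, not potential in general, whose equilibria are described by a real number $\sigma$. For an empirical initial measure, Graber lets the players' hands tremble and obtains in the limit the entropy solution of a transport equation for $\sigma$. He stresses that this is a modeling choice, and in \cite{Gra25b} he observes that the arguments in its favor depend either on the model of noise or on a potential. The concern is real. Lions and Seeger \cite{LS23} show that, already for the Burgers equation, different vanishing noises select infinitely many different solutions. No convergence theorem for one particular noise can therefore say which selection is the rational one.

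For finite games, Harsanyi and Selten \cite{HS88} approached this question by listing the properties that any selection ought to have. They showed that invariance and monotonicity characterize risk dominance in $2\times2$ games. The purpose of this paper is to prove a theorem of that kind for games with scalar coupling. In Section \ref{sec:principles} we state four axioms for a rule defined on all such games with bounded Lipschitz data. The main result, Theorem \ref{thm:main}, lists every rule that satisfies them. Up to the breaking of ties there is one for each $\kappa\in[-\infty,\infty]$, and only $\kappa=0$ treats high and low values of $\sigma$ alike. Theorem \ref{thm:tremble} identifies this rule with Graber's trembling hand. In particular, the Rankine--Hugoniot and entropy conditions are consequences of the axioms. We know of no earlier result of this type for mean field games.

Along the way we address the three questions at the end of \cite{Gra25a}. Up to ties, the vanishing noise limit exists for arbitrary initial measures. It is also the limit of the noisy $N$-player system, provided the effect of each single player on the coupling vanishes uniformly, and here the noise may even keep a fixed size. Finally, the conjecture that entropy solutions give Nash equilibria is true for monotone couplings and false in general. Its failure is not a defect of the trembling hand, since one of the axioms alone already forces it (Theorem \ref{thm:nash}). Entropy solutions that are not equilibria were first exhibited in \cite{GM24}, and an impossibility theorem for consistent selection in finite games is proved in \cite{NPRV96}.

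Several of our tools are borrowed. The passage from axioms to viscosity inequalities follows \cite{AGLM93,BS98}. Level functions for conservation laws and the transport--collapse scheme are found in \cite{Bre84,Bre09}, and our notion of solution is a variant of Giga's viscosity solutions with shocks \cite{Gig02}. Doubling variables in a negative Sobolev norm is done as in \cite{SY24,DJS25}. The form of the answer recalls the classification of time consistent risk measures in \cite{KS09}. The main new argument is the derivation of the jump condition in Section \ref{sec:classification}.

Section \ref{sec:construction} constructs the rules. Sections \ref{sec:classification}, \ref{sec:tremble} and \ref{sec:nash} prove the three theorems, and Section \ref{sec:conclusion} lists some open questions.

\subsection{The setting}

As in \cite{Gra25a}, $t$ denotes the time that remains. A player who expects the coupling parameter to equal $\sigma$ follows $\dot x(s)=b(s,\sigma,x(s))$ while $s$ runs down from $t$ to $0$. We take the best response $b$ as the primitive object. (Any $b$ is the best response to the running cost $|\dot x-b|^2$.) We also allow an idiosyncratic noise.

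\begin{definition}\label{def:game}
A \emph{game} is a quadruple $\Gamma=(d,\nu,b,\sigma_0)$, with $d\ge1$ and $\nu\ge0$, such that
\begin{enumerate}
\item $b:[0,\infty)\times\R\times\R^d\to\R^d$ is bounded by some $M_b$, is $L_b$-Lipschitz in $(\sigma,x)$, and is piecewise H\"older continuous in $t$, uniformly in $(\sigma,x)$, with finitely many breaks in each bounded interval;
\item $\sigma_0:\PP_2(\R^d)\to\R$ is bounded and Lipschitz for the Wasserstein distance $W_1$.
\end{enumerate}
\end{definition}

A \emph{position} is a pair $(t,m)\in[0,\infty)\times\PP_2(\R^d)$. An \emph{anticipation} of length $\tau\le t$ is a step function $a:[0,\tau]\to\R$, where $a(r)$ is the value expected after $r$ units of time have elapsed. It carries $m$ to the law $\Phi^a_{t-\tau,t}m$ of $X_\tau$, where
\[
\mathrm{d}X_r=-b(t-r,a(r),X_r)\dif r+\sqrt{2\nu}\dif W_r,\qquad X_0\sim m.
\]
A number $\sigma$, regarded as a constant anticipation, is a \emph{Nash equilibrium} at $(t,m)$ if
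\begin{equation}\label{eq:nash}
\sigma=\sigma_0(\Phi^\sigma_{0,t}m).
\end{equation}
For $\nu=0$ this is the equilibrium condition of \cite{Gra25a}.

\subsection{Notations and basic definitions}

We write $M_2(m)=\int|x|^2\dif m$ and $\mu^N_{\bm x}=\frac1N\sum_j\delta_{x_j}$, and $\PP^N$ is the set of all $\mu^N_{\bm x}$ with $\bm x\in(\R^d)^N$. Unless stated otherwise $\PP_2=\PP_2(\R^d)$ carries the distance $W_1$. The sets $\{M_2\le R\}$ are then compact. Constants $C,K$ may depend on the game, on $\kappa$ and on an upper bound for the horizon. By synchronous coupling,
\begin{equation}\label{eq:flow}
\begin{aligned}
W_2(\Phi^a_{s,t}m,m)&\le C\sqrt{t-s},\\
W_1(\Phi^a_{s,t}m,\Phi^{a'}_{s,t}m')&\le e^{L_b(t-s)}\big(W_1(m,m')+L_b(t-s)\|a-a'\|_\infty\big).
\end{aligned}
\end{equation}

We write $b_k\rightharpoonup b$ if the fields satisfy Definition \ref{def:game} with common constants $M_b,L_b$ and
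\[
\int_0^tb_k(s,\sigma,x)\dif s\to\int_0^tb(s,\sigma,x)\dif s\quad\text{for all }(t,\sigma,x).
\]
In that case the optimal trajectories for each $\sigma$ converge locally uniformly.

Fix an integer $\ell>d/2+3$. For a finite signed measure $\mu$ let $\|\mu\|$ be its norm in $H^{-\ell}(\R^d)$ and let $\psi_\mu=(1-\Delta)^{-\ell}\mu\in H^{\ell+2}$. Then $\|\mu\|=\|\psi_\mu\|_{H^\ell}$, and by Sobolev embedding
\begin{equation}\label{eq:sobolev}
\|\psi_{m-m'}\|_{C^3}\le C\|m-m'\|\le CW_1(m,m').
\end{equation}

\section{Selection principles}\label{sec:principles}

\subsection{The axioms}

A \emph{rule} $S$ assigns a real number $S_\Gamma(t,m)$ to every game and every position. No regularity is assumed. When $d$ and $\nu$ are understood we write $S[b,\sigma_0]$ for $S_\Gamma$.

\begin{definition}
A rule is a \emph{selection principle} if it satisfies the following axioms.
\begin{itemize}
\item[(A1)] \emph{Short horizons.} For each game there is $t_0>0$ such that $S_\Gamma(t,m)$ is a Nash equilibrium for all $t\le t_0$ and all $m$.
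\item[(A2)] \emph{Sure-thing principle.} Let $(t,m)$ and $(t',m')$ be positions in games $\Gamma$ and $\Gamma'$, and let $\tau\le\min(t,t')$. Let $\cR$ be the closure of the set of pairs $(\Phi^a_{t-\tau,t}m,\,\Phi'^{\,a}_{t'-\tau,t'}m')$, where $a$ ranges over anticipations of length $\tau$. If
\[
S_\Gamma(t-\tau,\mu)\le S_{\Gamma'}(t'-\tau,\mu')\quad\text{for all }(\mu,\mu')\in\cR,
\]
then $S_\Gamma(t,m)\le S_{\Gamma'}(t',m')$.
\item[(A3)] \emph{Stability.} If $b_k\rightharpoonup b$ and $c>0$, then at every position
\[
S[b,\sigma_0-c]\le\liminf_kS[b_k,\sigma_0]\le\limsup_kS[b_k,\sigma_0]\le S[b,\sigma_0+c].
\]
\item[(A4)] \emph{Independence of the origin.} $S[b(\cdot,\cdot-c,\cdot),\sigma_0+c]=S[b,\sigma_0]+c$ for all $c\in\R$.
\end{itemize}
\end{definition}

By \eqref{eq:flow} the equilibrium is unique for small $t$, so (A1) involves no choice. Axiom (A2) says that if one game leads to a lower value than another whatever the players expect in the meantime, then it has the lower value now. It combines three requirements discussed in \cite{HS88}: only best responses matter, a subgame may be replaced by its selected outcome, and the selection is monotone in the outcomes. The margin $c$ in (A3) is needed because a selection can jump. Axiom (A4) says that renaming $\sigma$ as $\sigma+c$ changes nothing.

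\begin{definition}
Two rules $S,S'$ are \emph{equivalent} if $S[b,\sigma_0-c]\le S'[b,\sigma_0]\le S[b,\sigma_0+c]$ for all games and all $c>0$. The \emph{mirror image} of a game is $\check\Gamma=(d,\nu,b(\cdot,-\,\cdot,\cdot),-\sigma_0)$, and that of a rule is $\check S_\Gamma=-S_{\check\Gamma}$. A rule is \emph{unbiased} if it is equivalent to its mirror image.
\end{definition}

\subsection{A family of rules and the main result}

For $\kappa\in\R$ put $\theta(v)=\int_0^ve^{\kappa w}\dif w$. For $\alpha<\beta$ let $\pi_{\alpha\beta}=\pi^\kappa_{\alpha\beta}$ be the probability measure on $[\alpha,\beta]$ proportional to $\mathrm{d}\theta$. Put $\pi^{-\infty}_{\alpha\beta}=\delta_\alpha$, $\pi^{+\infty}_{\alpha\beta}=\delta_\beta$, and always $\pi_{\alpha\alpha}=\delta_\alpha$. We write $\pi_{\alpha\beta}(f)$ for the integral of $f$. For a Lipschitz function $f$ with $f(v)+v$ bounded, define
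\[
\Pi f(v)=\inf_{\alpha\le v}\ \sup_{\beta\ge v}\ \pi_{\alpha\beta}(f).
\]
For finite $\kappa$ this is the formula of isotonic regression \cite{BBBB72}. Starting from $Z^n(0,m,v)=\sigma_0(m)-v$, and with $t_j=j/n$, define
\begin{equation}\label{eq:scheme}
Z^n(t,m,\cdot)=\Pi\big[w\mapsto Z^n(t_j,\Phi^w_{t_j,t}m,w)\big],\qquad t_j<t\le t_{j+1}.
\end{equation}
Without $\Pi$ the result would be $\sigma_0(\Phi^v_{0,t}m)-v$, whose zeros are the Nash equilibria. We will show that $Z^n$ converges to a continuous function $Z_\kappa$, nonincreasing in $v$, with $Z_\kappa+v$ bounded. Define two rules by
\begin{equation}\label{eq:rules}
[S^-_\kappa(t,m),S^+_\kappa(t,m)]=\{v:Z_\kappa(t,m,v)=0\}.
\end{equation}
We say there is a \emph{tie} if $S^-_\kappa(t,m)<S^+_\kappa(t,m)$. Adding $c$ to $\sigma_0$ adds $c$ to $Z_\kappa$. Hence at any given position there is a tie for at most countably many $c$.

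\begin{theorem}\label{thm:main}\
\begin{enumerate}
\item For every $\kappa\in[-\infty,\infty]$, the rules $S^-_\kappa$ and $S^+_\kappa$ are equivalent selection principles.
\item For every selection principle $S$ there is exactly one $\kappa\in[-\infty,\infty]$ such that
\[
S^-_\kappa\le S\le S^+_\kappa\quad\text{in every game and at every position.}
\]
\item The principle $S$ is unbiased if and only if $\kappa=0$.
\end{enumerate}
\end{theorem}

\subsection{The trembling hand and Nash equilibrium}

For $\kappa\in\R$ and $\varepsilon>0$ let $\sigma_{N,\varepsilon}$ be the bounded solution of
\begin{equation}\label{eq:viscous}
\partial_tu+\sum_{j=1}^Nb(t,u,x_j)\cdot D_{x_j}u=\varepsilon\big(\Delta u+\kappa|Du|^2\big),\qquad u(0,\bm x)=\sigma_0(\mu^N_{\bm x}).
\end{equation}
Standard parabolic theory \cite{LSU68}, applied to $\theta(u)$, shows that this solution exists, is unique, has bounded gradient, and is classical for $t>0$ away from the breaks of $b$. Along the solution of
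\begin{equation}\label{eq:particles}
\mathrm{d}X^j_r=-b\big(t-r,u(t-r,\bm X_r),X^j_r\big)\dif r+\sqrt{2\varepsilon}\dif W^j_r,\qquad\bm X_0=\bm x,
\end{equation}
the process $\theta(u(t-r,\bm X_r))$ is a martingale. For $\kappa=0$ this is the trembling hand of \cite{Gra25a}, with our $\varepsilon$ in place of $\varepsilon^{2N}/2$. For $\kappa\ne0$ the players respond to the certainty equivalent $\kappa^{-1}\log E[e^{\kappa\sigma_0}\,|\,\mathcal F_r]$.

In the $N$-player system each player responds to the others only:
\begin{equation}\label{eq:system}
\partial_t\sigma^i+\sum_{j=1}^Nb(t,\sigma^j,x_j)\cdot D_{x_j}\sigma^i=\varepsilon\Delta\sigma^i,\qquad\sigma^i(0,\bm x)=\sigma_0(\mu^{N-1}_{\bm x_{-i}}),\qquad i=1,\dots,N.
\end{equation}
Here $\bm x_{-i}$ is $\bm x$ without $x_i$. We denote the bounded solution by $\sigma^i_{N,\varepsilon}$; see \cite{LSU68,Del02}.

\begin{theorem}\label{thm:tremble}
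Fix a game and a position $(t,m)$. Let $\varepsilon_k>0$, $\varepsilon_k\to\nu$, $\varepsilon_k/N_k\to0$ and $\mu^{N_k}_{\bm x^k}\to m$.
\begin{enumerate}
\item For $\kappa\in\R$, every limit point of $\sigma_{N_k,\varepsilon_k}(t,\bm x^k)$ lies in $[S^-_\kappa(t,m),S^+_\kappa(t,m)]$.
\item Suppose also that $N_k\to\infty$ and that $\omega_N:=\sup_{\bm x,i}|\sigma_0(\mu^{N-1}_{\bm x_{-i}})-\sigma_0(\mu^N_{\bm x})|\to0$. Then for any indices $i_k$, every limit point of $\sigma^{i_k}_{N_k,\varepsilon_k}(t,\bm x^k)$ lies in $[S^-_0(t,m),S^+_0(t,m)]$.
\end{enumerate}
\end{theorem}

Thus, in the absence of a tie, every unbiased selection principle is the limit of the trembling hand. The theorem covers a vanishing noise with any number of players, and also a fixed noise with $N\to\infty$.

\begin{remark}\label{rem:entropy}
Let $\nu=0$ and let $b$ be regular enough for the theory of Kru\v zkov \cite{Kru70}, as in \cite{Gra25a}. For $\kappa=0$, $\sigma_{N,\varepsilon}(t,\cdot)$ converges in $L^1_{loc}$ to the entropy solution $\sigma_N(t,\cdot)$. Hence $S^-_0\le\sigma_N\le S^+_0$ for a.e.\ $\bm x$. Apply this to $\sigma_0\pm c$, and use the continuity of $\sigma_N$ in $L^1_{loc}$ with respect to $c$. It follows that $S^-_0=\sigma_N=S^+_0$ for a.e.\ $\bm x$.
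\end{remark}

\begin{remark}
System \eqref{eq:system} describes exact Nash equilibria when the terminal cost is linear. Write $x=(y,z)$ with $y\in\R$. Suppose player $i$ chooses the drift $-q$ of $y$, the type $z$ is uncontrolled, and the cost is the expectation of $\int L(z,q)\dif r+\sigma_0(\mu^{N-1}_{\bm x_{-i}})y_i$, with the last term taken at the end. An open-loop deviation does not affect $\bm x_{-i}$. So the best control is $q=\partial_pH(z,\sigma^i)$, where $H$ is the Legendre transform of $L$ and $\sigma^i$ is the conditional expectation of $\sigma_0(\mu^{N-1}_{\bm x_{-i}})$. If $b=(\partial_pH,0)$ is bounded and Lipschitz, the resulting forward-backward system is decoupled by \eqref{eq:system} \cite{Del02}. For these games Theorem \ref{thm:tremble}(2) needs neither a potential nor submodularity.
\end{remark}

We order $\R^d$ componentwise. Call $b$ \emph{diagonal} if its $l$th component depends on $x$ only through $x^l$. Call $\sigma_0$ \emph{increasing} if $\sigma_0(\operatorname{law}X)\le\sigma_0(\operatorname{law}X')$ whenever $X\le X'$ a.s., and \emph{decreasing} if $-\sigma_0$ is increasing. It is conjectured in \cite{Gra25a} that $\sigma_N(t,\bm x)$ is a Nash equilibrium for a.e.\ $\bm x$ whenever $b$ is regular and diagonal with $\partial_\sigma b>0$.

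\begin{theorem}\label{thm:nash}\
\begin{enumerate}
\item Let $b$ be diagonal and nondecreasing in $\sigma$, and let $\sigma_0$ be increasing or decreasing. Then $S^-_\kappa(t,m)$ and $S^+_\kappa(t,m)$ are Nash equilibria, for every $\kappa$ and every position.
\item There is a smooth time-dependent field $b$ on $\R^2$, independent of $x$ and with $\partial_\sigma b>0$, for which the following holds with $\nu=0$. No rule satisfying (A2) selects a Nash equilibrium for all $\sigma_0$ and all positions. Moreover, for some smooth $\sigma_0$, the equilibrium at $t=2$ is unique for every $m$, and for every $N$ the entropy solution $\sigma_N(2,\cdot)$ differs from it on a set of positive measure.
\end{enumerate}
\end{theorem}

\section{Construction of the principles}\label{sec:construction}

Throughout this section $\kappa\in[-\infty,\infty]$ is fixed.

\subsection{Level functions}

Let $\cK$ be either $\PP_2$ or, if $\nu=0$, one of the sets $\PP^N$. It is closed and invariant under the maps $\Phi^a$. A \emph{level function} is a continuous function $Z$ on $[s,T]\times\cK\times\R$ that is nonincreasing in $v$, is Lipschitz in $(m,v)$ uniformly in $t$, and is such that $Z+v$ is bounded. A \emph{test function} has the form
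\[
\varphi(t,m)=\zeta(t)+\lambda_0M_2(m)+\sum_{i=1}^n\lambda_i\|m-m_i\|^2,\qquad\zeta\in C^1,\quad\lambda_0>0,\quad\lambda_i\ge0,\quad m_i\in\PP_2.
\]
Its Wasserstein gradient is $D_m\varphi=2\lambda_0x+2\sum_i\lambda_iD\psi_{m-m_i}(x)$. Its \emph{residual} at $(t,m)$ is the bounded Lipschitz function
\begin{equation}\label{eq:residual}
h(v)=\partial_t\varphi+\int\big(b(t,v,x)\cdot D_m\varphi-\nu\operatorname{div}_xD_m\varphi\big)\dif m(x).
\end{equation}

\begin{definition}\label{def:solution}
A level function $Z$ is a \emph{subsolution} on $\cK$ if the following holds. Let $t\in(s,T)$ not be a break of $b$, let $m\in\cK$, and let $\alpha<\beta$ satisfy $Z(t,m,\alpha)>Z(t,m,\beta)$. Let $G\in C^1(\R)$ with $G'>0$, and let $\varphi$ be a test function. If
\begin{equation}\label{eq:touch}
G(Z(\cdot,\cdot,\alpha))-\varphi\ \text{ attains its maximum over }J\times\cK\text{ at }(t,m)
\end{equation}
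for some neighborhood $J$ of $t$, then $\pi_{\alpha v}(h)\le0$ for some $v\in[\alpha,\beta]$.

It is a \emph{supersolution} if, in the same situation, a minimum of $G(Z(\cdot,\cdot,\beta))+\varphi$ at $(t,m)$ implies $\pi_{v\beta}(h)\le0$ for some $v\in[\alpha,\beta]$. It is a \emph{solution} if it is both.
\end{definition}

Observe that $Z$ is a supersolution if and only if $\check Z(t,m,v)=-Z(t,m,-v)$ is a subsolution for $\check\Gamma$ and $-\kappa$.

\begin{lemma}\label{lem:expansion}
Assume \eqref{eq:touch} and put $p=1/G'(Z(t,m,\alpha))$. Let $\Phi'$ be the flow of a field $b'$ with the same constants $M_b,L_b$ as $b$, and put
\[
e(r,v)=\int(b'-b)(t-r,v,x)\cdot D_m\varphi(t,m,x)\dif m(x).
\]
Then as $\tau\to0$, uniformly in $a$ and $b'$,
\[
Z(t-\tau,\Phi'^{\,a}_{t-\tau,t}m,\alpha)\le Z(t,m,\alpha)-p\int_0^\tau\big(h(a(r))+e(r,a(r))\big)\dif r+o(\tau).
\]
\end{lemma}

\begin{proof}
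Let $\mu_r=\Phi'^{\,a}_{t-r,t}m\in\cK$. By It\^o's formula, $-\frac{\mathrm d}{\mathrm dr}\varphi(t-r,\mu_r)$ is the expression \eqref{eq:residual} at $(t-r,\mu_r)$, with $v=a(r)$ and with $b'$ in place of $b$. By \eqref{eq:flow} and \eqref{eq:sobolev}, replacing $\mu_r$ by $m$ changes it by $O(\sqrt r)$. Since $b$ is continuous at $t$, it equals $h(a(r))+e(r,a(r))+o(1)$. Integrate, use \eqref{eq:touch}, and apply $G^{-1}$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $Z_1$ be a subsolution and $Z_2$ a supersolution on $\cK$. If $Z_1\le Z_2$ at time $s$, then $Z_1\le Z_2$ on $[s,T]$.
\end{lemma}

\begin{proof}
We may assume that $b$ has no break in $(s,T)$. Suppose $Z_1>Z_2$ somewhere. Put $G(z)=z-\rho\sqrt{1+z^2}$ and maximize
\begin{multline*}
G(Z_1(t,m,v))-Z_2(t',m',v)-\frac{(t-t')^2+\|m-m'\|^2}{2\delta}\\
-\lambda\big(M_2(m)+M_2(m')\big)-\frac\eta{T-t}-\frac\eta{T-t'}.
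\end{multline*}
We fix $\rho,\eta\in(0,1)$ so small that the supremum is bounded below by a positive constant for all small $\lambda$ and all $\delta$. Since $G(Z_1)-Z_2\le C-\rho|v|$, it is attained, and $\lambda(M_2(m)+M_2(m'))\le C$ at a maximizer. For fixed $\lambda$, the usual compactness argument shows that $\delta^{-1}((t-t')^2+\|m-m'\|^2)\to0$ as $\delta\to0$, and that $t,t'>s$ for small $\delta$.

Let $\varphi_1(t,m)$ and $\varphi_2(t',m')$ be the penalty as a function of the unprimed and of the primed variables. Let $h_1,h_2$ be their residuals, and put $\psi=\psi_{m-m'}$. Since $\int\Delta\psi\dif(m-m')=-\|D\psi\|^2_{H^\ell}\le0$, we have for all $w$
\begin{equation}\label{eq:sum}
h_1(w)+h_2(w)\ge\frac{2\eta}{T^2}-C\sqrt\lambda+\frac1\delta\Big(\int b(t,w,\cdot)\cdot D\psi\dif m-\int b(t',w,\cdot)\cdot D\psi\dif m'\Big).
\end{equation}
Push $m$ forward by $\mathrm{id}+\epsilon\xi$, with $\xi$ bounded and Borel, and let $\epsilon\to0$. Maximality and the Lipschitz bound on $Z_1$ give $\int|D_m\varphi_1|\dif m\le C$. The same holds for $m'$. Hence $\delta^{-1}\int|D\psi|\dif(m+m')\le C$, with $C$ independent of $\delta$ and $\lambda$.

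We may therefore replace both fields in \eqref{eq:sum} by a mollification $\tilde b$ of $b(t,w,\cdot)$ at a fixed small scale. For small $\delta$ the error is at most $\eta/(2T^2)$. By the Leibniz rule, and an integration by parts in the terms where all derivatives fall on $D\psi$,
\[
\Big|\int\tilde b\cdot D\psi\dif(m-m')\Big|=\big|\langle\tilde b\cdot D\psi,\psi\rangle_{H^\ell}\big|\le C\|\tilde b\|_{C^\ell}\|m-m'\|^2=o(\delta).
\]
Taking first $\lambda$ and then $\delta$ small, we obtain $h_1+h_2\ge\eta':=\eta/T^2$ on $\R$.

Let $v$ be the maximizing value. Let $\beta\ge v$ be the largest number with $Z_1(t,m,\beta)=Z_1(t,m,v)$, and let $\alpha\le v$ be the smallest with $Z_2(t',m',\alpha)=Z_2(t',m',v)$. By monotonicity and maximality, both $Z_1(t,m,\cdot)$ and $Z_2(t',m',\cdot)$ are constant on $[\alpha,\beta]$. So every $w\in[\alpha,\beta]$ is a maximizing value. Apply Definition \ref{def:solution} to $Z_1$ on $[w,\beta+\epsilon]$ and to $Z_2$ on $[\alpha-\epsilon,w]$, and let $\epsilon\to0$. We find $w'\in[w,\beta]$ and $w''\in[\alpha,w]$ with
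\begin{equation}\label{eq:two}
\pi_{ww'}(h_1)\le0,\qquad\pi_{w''w}(h_1)\ge\eta'.
\end{equation}
This is absurd if $\alpha=\beta$. If $\kappa=+\infty$ it is absurd for $w=\beta$, and if $\kappa=-\infty$ for $w=\alpha$. In the remaining case let $w$ minimize $\int_\alpha^w(h_1-\eta'/2)\dif\theta$ over $[\alpha,\beta]$. If $w<\beta$ the first inequality in \eqref{eq:two} fails, and if $w>\alpha$ the second fails.
\end{proof}

\subsection{Convergence of the scheme}

The operator $\Pi$ preserves order and commutes with adding constants, so it is a contraction in the supremum norm. It commutes with translations of $v$, so it does not increase Lipschitz constants. Its values are nonincreasing functions, and it fixes every nonincreasing function. We need one more property. For fixed $\alpha$ put $\cN(f)=\sup_{v\ge\alpha}\pi_{\alpha v}(f)$.

\begin{lemma}\label{lem:hat}
For every bounded continuous $f$ on $[\alpha,\infty)$ there is a bounded continuous $\hat f$ on $[\alpha,\infty)$ such that
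\begin{enumerate}
\item $\Pi g\le\hat f$ on $[\alpha,\infty)$ whenever $g\le f$ on $[\alpha,\infty)$;
\item $\cN(\hat f+q)\le\cN(f+q)$ for every bounded continuous nondecreasing $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\kappa=-\infty$ take $\hat f\equiv f(\alpha)$, and for $\kappa=+\infty$ take $\hat f(v)=\sup_{w\ge v}f(w)$. For finite $\kappa$ use $\theta(v)$ as the variable, so that the measures $\pi$ become uniform. Let $F=\int_\alpha^\cdot f$, let $\hat F$ be its least concave majorant, which is $C^1$ and Lipschitz, and put $\hat f=\hat F'$. Given $v$, let $w\in[\alpha,v]$ be the last point where $\hat F=F$. Then $\hat F$ is affine on $[w,v]$, and $\pi_{w\beta}(f)\le\hat f(w)=\hat f(v)$ for all $\beta\ge v$. This gives (1). If $A=\cN(f+q)$, then $F\le\int_\alpha^\cdot(A-q)$. The right side is concave, so it also bounds $\hat F$. This gives (2).
\end{proof}

We may start the scheme \eqref{eq:scheme} at any time $s$, with $t_j=s+j/n$. As datum we allow any Lipschitz function $Z^0(m,v)$ that is nonincreasing in $v$ with $Z^0+v$ bounded. Induction on the steps gives a discrete form of (A2). If the data for two games satisfy
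\[
Z^0(\Phi^a_{s,s+\tau}m,\cdot)\le Z'^{\,0}(\Phi'^{\,a}_{s',s'+\tau}m',\cdot)+\delta\quad\text{for all }a,
\]
then
\begin{equation}\label{eq:discrete}
Z^n(s+\tau,m,\cdot)\le Z'^{\,n}(s'+\tau,m',\cdot)+\delta.
\end{equation}

\begin{proposition}\label{prop:scheme}
Let $b_k\rightharpoonup b$ and $n_k\to\infty$. Let $Z_k$ be given by the scheme with field $b_k$, step $1/n_k$ and datum $Z^0$. Then $Z_k$ converges, uniformly on compact sets, to the unique solution $Z$ on $\PP_2$ with field $b$ and datum $Z^0$. If $\nu=0$, then $Z$ is also a solution on each $\PP^N$.
\end{proposition}

\begin{proof}
By \eqref{eq:flow}, a step of length $\epsilon$ multiplies the Lipschitz constant in $m$ by at most $e^{L_b\epsilon}$, and adds at most $C\epsilon$ to the Lipschitz constant in $v$. It does not increase $\sup|Z_k+v|$. Comparing by \eqref{eq:discrete} with a game in which nobody moves gives $|Z_k(t,m,v)-Z_k(t_j,m,v)|\le C\sqrt{t-t_j}$ for every grid point $t_j\le t$. So a subsequence converges to a level function $Z$. By Lemma \ref{lem:comparison} it suffices to show that $Z$ is a solution on $\cK$. We prove that it is a subsolution, using only the inequality ``$\le$'' in \eqref{eq:scheme}. Since $\sup\inf\le\inf\sup$, the functions $\check Z_k$ satisfy that inequality for the mirror games, so $Z$ is then also a supersolution.

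Assume \eqref{eq:touch} and $Z(t,m,\beta)<z:=Z(t,m,\alpha)$. Suppose for a contradiction that $p\,\pi_{\alpha v}(h)\ge3\eta>0$ for all $v\in[\alpha,\beta]$.

\emph{Step 1: the oscillating term.} Let $e_k$ be $p$ times the function $e$ of Lemma \ref{lem:expansion} for $b'=b_k$. The $e_k$ are uniformly bounded and uniformly Lipschitz in $v$, and their integrals over time intervals tend to zero. Mollify $e_k$ in $v$ at a fixed scale, with error at most $\eta$, and let $\tilde e_k(r,v)$ be the value of the result at $(r,v\wedge\beta)$. Then $\chi_k(r,v)=\int_0^r\tilde e_k(r',v)\dif r'$ and $\partial_v\chi_k$ tend to zero, uniformly for $r\le t$ and $v\ge\alpha$. On $[\alpha,\infty)$ we have
\[
ph+e_k\ge\tilde h+\tilde e_k,\qquad\tilde h(v):=ph(v)-\eta-C\min\{1,(v-\beta)_+\}.
\]

\emph{Step 2: a barrier.} Choose $\beta'\in(\alpha,\beta)$ with $Z(t,m,\beta')<z$. Choose a bounded continuous nondecreasing $Q\ge0$, vanishing on $[\alpha,\beta']$, such that
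\begin{equation}\label{eq:Q}
\pi_{\alpha v}(\tilde h+Q)\ge2\eta\quad\text{for all }v\ge\alpha.
\end{equation}
For $\kappa=-\infty$ take $Q=0$. Otherwise it is enough to make $\pi_{\alpha\beta}(Q)$ large.

Fix a small $\tau>0$, and choose $\tau_k\to\tau$ so that $t-\tau_k$ is a grid point. Let $\Phi^{k}$ be the flow of $b_k$. For large $k$, all anticipations $a\ge\alpha$ and all $w\ge\alpha$,
\[
Z_k(t-\tau_k,\Phi^{k,a}_{t-\tau_k,t}m,w)\le z+\eta\tau_k-\int_0^{\tau_k}(\tilde h+\tilde e_k)(r,a(r))\dif r-\tau_kQ(w).
\]
For $w\le\beta'$ this follows from Lemma \ref{lem:expansion} and the convergence of $Z_k$. For $w\ge\beta'$ the left side is below $z$ by a fixed amount, while the right side is $z+O(\tau)$.

Let $\tau_k=r_0>r_1>\dots>r_n=0$, where the $t-r_j$ with $j<n$ are the grid points in $[t-\tau_k,t)$. Put $f_0=-\tau_kQ$. Let $f_j$ be the function $\hat f$ associated with $f=f_{j-1}-\int_{r_j}^{r_{j-1}}(\tilde h+\tilde e_k)\dif r$. By Lemma \ref{lem:hat}(1) and induction,
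\[
Z_k(t-r_j,\Phi^{k,a}_{t-r_j,t}m,w)\le z+\eta\tau_k-\int_0^{r_j}(\tilde h+\tilde e_k)(r,a(r))\dif r+f_j(w)
\]
for all $a\ge\alpha$ and $w\ge\alpha$. In particular $Z_k(t,m,\alpha)\le z+\eta\tau_k+f_n(\alpha)$.

\emph{Step 3: decay of the barrier.} The functions
\[
q_j(v)=r_jQ(v)-\chi_k(r_j,v)+(v\wedge\beta-\alpha)\sup|\partial_v\chi_k|
\]
are nondecreasing. By Lemma \ref{lem:hat}(2) and \eqref{eq:Q},
\[
\cN(f_j+q_j)\le\cN\big(f_{j-1}+q_{j-1}-(r_{j-1}-r_j)(\tilde h+Q)\big)\le\cN(f_{j-1}+q_{j-1})-2\eta(r_{j-1}-r_j).
\]
As $k\to\infty$, $f_0+q_0\to0$ uniformly. Since $q_n(\alpha)=0$, we get $f_n(\alpha)\le-2\eta\tau_k+o(1)$. Hence $z\le z-\eta\tau$, a contradiction.
\end{proof}

In particular $Z_\kappa$ is well defined, and it is the unique solution with datum $\sigma_0(m)-v$ at time $0$. By uniqueness,
\begin{equation}\label{eq:mirror}
S^-_\kappa\text{ is the mirror image of }S^+_{-\kappa}.
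\end{equation}

\subsection{Verification of the axioms}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
For $c>0$ we have $S^+_\kappa[b,\sigma_0]<S^-_\kappa[b,\sigma_0+c]$, so the two rules are equivalent. The axioms are invariant under taking mirror images. By \eqref{eq:mirror} we need only check them for $S^+_\kappa$.

For small $t$ the function $v\mapsto\sigma_0(\Phi^v_{0,t}m)-v$ is strictly decreasing for every $m$. Then $\Pi$ has no effect in \eqref{eq:scheme}, and (A1) follows. Axiom (A4) holds because $\Pi$ commutes with translations. If $b_k\rightharpoonup b$, apply Proposition \ref{prop:scheme} with $n_k$ growing fast enough. It shows that the function $Z_\kappa$ for $b_k$ converges pointwise to that for $b$, which gives (A3).

For (A2), let $Z,Z'$ be the functions $Z_\kappa$ of the two games, and put
\[
\omega(z)=\inf\{Z'(t'-\tau,\mu',v):(\mu,\mu')\in\cR,\ v\in\R,\ Z(t-\tau,\mu,v)\ge z\}.
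\]
This function is nondecreasing and $\omega(z)\ge z-C$. The hypothesis of (A2) says that $\omega(0)\ge0$. Since $\cR$ is compact, also $\omega(0-)\ge0$. Given $\delta>0$, we can therefore choose a Lipschitz $G\in C^1$ with $G'>0$, $G(0)=0$, $G(z)-z$ bounded, and $G\le\omega+\delta$.

By Definition \ref{def:solution}, $G(Z)$ is a solution. So it is the limit of the scheme started from its own values at time $t-\tau$. The same is true of $Z'$ at time $t'-\tau$. By \eqref{eq:discrete}, $G(Z(t,m,v))\le Z'(t',m',v)+\delta$ for all $v$. Take $v=S^+_\kappa(t,m)$ and let $\delta\to0$. We get $Z'(t',m',v)\ge0$, which is the conclusion of (A2).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:classification}

We now prove parts (2) and (3). Let $S$ be an arbitrary selection principle. We first determine what $S$ does to a single jump in one dimension. Axiom (A2) then transfers this information to every game.

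\subsection{Games on the line}

Let $g=g(t,v)$ be a field on $\R$ that does not depend on $x$. Let $u$ be bounded, Lipschitz and nonincreasing. Put
\[
T^g_tu(x)=S_\Gamma(t,\delta_x),\qquad\Gamma=\Big(1,\,0,\,g,\,m\mapsto\int u\dif m\Big).
\]
Let $\mathcal M$ be the set of all bounded nonincreasing functions on $\R$, modulo equality a.e.

\begin{lemma}
The maps $T^g_t$ extend to maps $\mathcal M\to\mathcal M$ with the following properties.
\begin{itemize}
\item[(T1)] Let $g\le g'$ up to time $t$, with both fields bounded by $M$. If $u\le u'$ on an open interval containing $[x-Mt,x+Mt]$, then $T^g_tu\le T^{g'}_tu'$ near $x$.
\item[(T2)] $T^{\lambda g+c}_t\big[u\big(\frac{\cdot-y}\lambda\big)\big](x)=T^g_tu\big(\frac{x-y-ct}\lambda\big)$ for $\lambda>0$ and $c,y\in\R$.
\item[(T3)] $T^g_{s+t}=T^{g(s+\cdot,\cdot)}_tT^g_s$.
\item[(T4)] If $g=g(v)$ vanishes on $[\inf u,\sup u]$, then $T^g_tu=u$.
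\item[(T5)] $T^g_t(u+c)=c+T^{g(\cdot,\cdot+c)}_tu$.
\item[(T6)] If $g_k\rightharpoonup g$, then $T^{g_k}_tu\to T^g_tu$ a.e.
\end{itemize}
\end{lemma}

\begin{proof}
First let $u$ be Lipschitz. By (A1), $T^g_0u=u$. An anticipation $a$ of length $t$ carries $\delta_x$ to the Dirac mass at $x-\int_0^tg(t-r,a(r))\dif r$. So (T1) and (T2) hold pointwise, by (A2) with $\tau=t$. Together they show that $T^g_tu$ is nonincreasing.

In (T4) the only Nash equilibrium is $u(x)$. Thus $T^g_tu=u$ for $t\le t_0$, and (A2) gives $T^g_{t_0+t}u=T^g_tu$ for all $t$. Property (T5) is (A4). With (T1) and (T2), it shows that $T^g_t(u+c)-c$ lies between the two translates $T^g_tu(\cdot\pm L_g|c|t)$. Hence (A3) gives (T6) at every point of continuity of $T^g_tu$.

For $u\in\mathcal M$ let $u_\delta$ be a mollification at scale $\delta$, so that $u_\delta(\cdot+\delta)\le u\le u_\delta(\cdot-\delta)$. By (T1) and (T2), $T^g_tu_{\delta'}$ lies between the translates of $T^g_tu_\delta$ by $\pm(\delta+\delta')$. So $T^g_tu_\delta$ converges a.e., and its limit $T^g_tu$ lies between the translates of $T^g_tu_\delta$ by $\pm\delta$, whatever $g$ and $t$ are. The properties proved so far pass to the limit.

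Finally, let $u$ be Lipschitz and put $u'=T^g_su$. By (A2), $T^g_{s+t}u$ lies between the translates of $T^{g(s+\cdot,\cdot)}_tu'_\delta$ by $\pm\delta$. This gives (T3) for Lipschitz $u$, and then for all $u$ by approximation.
\end{proof}

From now on $g=g(v)$ is bounded and Lipschitz. For $\alpha\le\beta$ let $E_{\alpha\beta}$ equal $\beta$ on $(-\infty,0)$ and $\alpha$ on $(0,\infty)$. Consider the fields under which this jump does not advance, or does not retreat:
\[
\cC_{\alpha\beta}=\{g:T^g_tE_{\alpha\beta}\le E_{\alpha\beta}\text{ for all }t\},\qquad
\cD_{\alpha\beta}=\{g:T^g_tE_{\alpha\beta}\ge E_{\alpha\beta}\text{ for all }t\}.
\]
Constants are fixed by every $T^g_t$, by (T1), (T2) and (T4). So for $\alpha=\beta$ these sets contain every $g$.

\begin{lemma}\label{lem:cone}
The set $\cC_{\alpha\beta}$ is a convex cone. It is closed under uniform convergence, and it contains every $g$ with $g\le0$ on $[\alpha,\beta]$. For $\alpha\le\gamma\le\beta$ we have $\cC_{\alpha\gamma}\cap\cC_{\gamma\beta}\subset\cC_{\alpha\beta}$. The same holds for the sets $\cD$, with $g\ge0$ in place of $g\le0$.
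\end{lemma}

\begin{proof}
By (T2) the set is a cone. If $g\le0$ on $[\alpha,\beta]$, compare $g$ with $g_+$ and use (T4). If $g\le g'+\delta$, then $T^g_tu\le T^{g'}_tu(\cdot-\delta t)$, which gives closedness.

Let $g,g'\in\cC_{\alpha\beta}$, and let $g_k$ alternate between $g$ and $g'$ on time intervals of length $1/k$. By (T1) and (T3), $T^{g_k}_tE_{\alpha\beta}\le E_{\alpha\beta}$. Since $g_k\rightharpoonup(g+g')/2$, property (T6) gives $(g+g')/2\in\cC_{\alpha\beta}$.

Let $g\in\cC_{\alpha\gamma}\cap\cC_{\gamma\beta}$ with $|g|\le M$. Let $u$ take the values $\beta,\gamma,\alpha$ on $(-\infty,0)$, $(0,\delta)$, $(\delta,\infty)$. Applying (T1) on $(-\infty,\delta)$ and on $(0,\infty)$ gives $T^g_tu\le u$ for $2Mt<\delta$. By (T3) this holds for all $t$. Let $\delta\to0$.
\end{proof}

In particular, membership in these cones depends only on the restriction of $g$ to $[\alpha,\beta]$. We regard them as subsets of $\operatorname{Lip}[\alpha,\beta]$.

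\subsection{The speed of a jump}

\begin{lemma}\label{lem:speed}
For $\alpha<\beta$ there is a probability measure $P_{\alpha\beta}$ on $[\alpha,\beta]$ such that
\[
T^g_tE_{\alpha\beta}=E_{\alpha\beta}\big(\cdot-tP_{\alpha\beta}(g)\big)\quad\text{for every nondecreasing }g.
\]
Moreover $P_{\alpha\beta}(g)\le0$ for all $g\in\cC_{\alpha\beta}$, and $P_{\alpha\beta}(g)\ge0$ for all $g\in\cD_{\alpha\beta}$.
\end{lemma}

\begin{proof}
Let $g$ be nondecreasing with $|g|\le M$. By Lemma \ref{lem:cone} and (T2), for any $\gamma\le\gamma'$,
\begin{equation}\label{eq:lax}
E_{\gamma\gamma'}(\cdot-tg(\gamma))\le T^g_tE_{\gamma\gamma'}\le E_{\gamma\gamma'}(\cdot-tg(\gamma')).
\end{equation}
Put $u_t=T^g_tE_{\alpha\beta}$. Let $[x_-(t),x_+(t)]$ be the smallest interval such that $u_t=\beta$ on its left and $u_t=\alpha$ on its right, and let $w(t)$ be its length. We claim that $w\equiv0$.

By \eqref{eq:lax}, $w(t+\tau)\le w(t)+2M\tau$. Suppose that $w(t)\ge4M\tau$. Let $x_*$ be the midpoint of the interval, and put $\gamma=u_t(x_*+)$. To the right of $x_*$ we have $u_t\le E_{\alpha\gamma}(\cdot-x_+(t))$. To the left of $x_*$ we have $u_t\ge E_{\gamma\beta}(\cdot-x_-(t))$. By (T1) and \eqref{eq:lax},
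\[
x_+(t+\tau)\le x_+(t)+\tau g(\gamma),\qquad x_-(t+\tau)\ge x_-(t)+\tau g(\gamma).
\]
So in this case $w(t+\tau)\le w(t)$. By induction $w(n\tau)\le6M\tau$ for all $n$. Taking $\tau=t/n$ proves the claim.

Thus $u_t=E_{\alpha\beta}(\cdot-x_+(t))$. By (T2) and (T3) the function $x_+$ is additive. Since $|x_+(t)|\le Mt$, we have $x_+(t)=t\Lambda(g)$ for some number $\Lambda(g)$. This is the only number for which $g-\Lambda(g)$ lies in the convex cone $\cC_{\alpha\beta}\cap\cD_{\alpha\beta}$. Hence $\Lambda$ is additive and positively homogeneous on nondecreasing functions, and $\Lambda(1)=1$. By (T1) it preserves order. Every Lipschitz function on $[\alpha,\beta]$ is a difference of nondecreasing ones. So $\Lambda$ extends to a positive linear functional, that is, to a probability measure $P_{\alpha\beta}$.

Finally let $g\in\cC_{\alpha\beta}$. Choose a nondecreasing $g'$ with $\Lambda(g')=0$ such that $g+g'$ is nondecreasing. Then $g+g'\in\cC_{\alpha\beta}$, so $P_{\alpha\beta}(g)=\Lambda(g+g')\le0$. The case of $\cD_{\alpha\beta}$ is the same.
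\end{proof}

We next relate different intervals. Let $\cC^\circ_{\alpha\beta}$ be the set of finite signed measures $\mu$ on $[\alpha,\beta]$ such that $\mu(g)\le0$ for all $g\in\cC_{\alpha\beta}$. Its elements are nonnegative, and it contains $P_{\alpha\beta}$. We claim that for $\alpha\le\alpha'<\beta'\le\beta$ and $\mu\in\cC^\circ_{\alpha\beta}$,
\begin{equation}\label{eq:polar}
\int_{[\alpha',\beta')}g\dif\mu\le0\quad\text{whenever $g$ is nondecreasing and }P_{\alpha'\beta'}(g)=0,
\end{equation}
and that the right endpoint may be included if $\beta'=\beta$. Indeed $g(\alpha')\le0\le g(\beta')$, so the integrand, extended by zero, is lower semicontinuous on $[\alpha,\beta]$. It is therefore an increasing limit of Lipschitz functions. Each of these lies in $\cC_{\alpha\alpha'}\cap\cC_{\alpha'\beta'}\cap\cC_{\beta'\beta}\subset\cC_{\alpha\beta}$, by Lemma \ref{lem:cone}. This proves \eqref{eq:polar}. The same argument with $\cD_{\alpha\beta}$ gives
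\begin{equation}\label{eq:polar2}
\int_{(\alpha',\beta']}g\dif P_{\alpha\beta}\ge0,
\end{equation}
where the left endpoint may be included if $\alpha'=\alpha$.

\begin{lemma}\label{lem:kappa}
There is $\kappa\in[-\infty,\infty]$ such that $P_{\alpha\beta}=\pi^\kappa_{\alpha\beta}$ for all $\alpha<\beta$.
\end{lemma}

\begin{proof}
Call an atom of $P_{\alpha\beta}$ \emph{interior} if it lies in $(\alpha,\beta)$. Suppose neither $\alpha'$ nor $\beta'$ is an interior atom. Then \eqref{eq:polar} and \eqref{eq:polar2}, applied to $g-P_{\alpha'\beta'}(g)$ for all nondecreasing $g$, give
\begin{equation}\label{eq:bayes}
P_{\alpha\beta}|_{[\alpha',\beta']}=P_{\alpha\beta}([\alpha',\beta'])\,P_{\alpha'\beta'}.
\end{equation}
By (T5), $P_{y,y+l}$ is the translate of $P_{0l}$ by $y$.

Suppose $v$ is an interior atom of $P_{\alpha\beta}$, and let $l$ be small. Then \eqref{eq:bayes} applies to $[y,y+l]$ for all but countably many $y\in(v-l,v)$. For each such $y$ the measure $P_{0l}$ has an atom at $v-y$, which is impossible. So there are no interior atoms, and \eqref{eq:bayes} holds for all subintervals.

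Suppose one of the measures has an atom at its left endpoint. By \eqref{eq:bayes}, $P_{0l}$ has an atom at $0$ for all small $l$. Then no $P_{\alpha\beta}$ can charge a short interval $[y,y+l]\subset(\alpha,\beta]$, since $y$ would be an interior atom. So $P_{\alpha\beta}=\delta_\alpha$ for all $\alpha<\beta$, and $\kappa=-\infty$. Likewise an atom at a right endpoint gives $\kappa=+\infty$.

There remains the case with no atoms at all. Given $l>0$, take $\beta-\alpha>l$, and put $c(y)=P_{\alpha\beta}([y,y+l])$ for $y\in(\alpha,\beta-l)$. By \eqref{eq:bayes},
\[
\int\phi(v-y)\dif P_{\alpha\beta}(v)=c(y)P_{0l}(\phi)\quad\text{for all }\phi\in C^\infty_c(0,l).
\]
So $c$ is smooth, and differentiating gives $-c(y)P_{0l}(\phi')=c'(y)P_{0l}(\phi)$. Choose $y$ with $c(y)>0$ and put $\kappa=c'(y)/c(y)$. Then $P_{0l}'=\kappa P_{0l}$ in the sense of distributions, so $P_{0l}=\pi^\kappa_{0l}$. By \eqref{eq:bayes}, $\kappa$ does not depend on $l$.
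\end{proof}

From now on $\kappa$ is this number. So far we have the analogue of the Rankine--Hugoniot condition. The next lemma is the analogue of Oleinik's entropy condition.

\begin{lemma}\label{lem:oleinik}
If $\pi_{\alpha v}(g)\le0$ for all $v\in[\alpha,\beta]$, then $g\in\cC_{\alpha\beta}$. If $\pi_{v\beta}(g)\ge0$ for all $v\in[\alpha,\beta]$, then $g\in\cD_{\alpha\beta}$.
\end{lemma}

\begin{proof}
The two statements are symmetric, and we prove the first. If $\kappa=+\infty$, the hypothesis is that $g\le0$. If $\kappa=-\infty$, it is that $g(\alpha)\le0$. Then $g$ lies below the nondecreasing function $v\mapsto\max_{[\alpha,v]}g$, which belongs to $\cC_{\alpha\beta}$ by Lemma \ref{lem:speed}.

Let $\kappa$ be finite, and use $\theta(v)$ as the variable. Let $\mu\in\cC^\circ_{\alpha\beta}$. Apply \eqref{eq:polar} on $[y,y+2l]$ to nondecreasing approximations of $\operatorname{sgn}(\cdot-y-l)$ that are odd about $y+l$. We get
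\[
\mu\big((y+l,y+2l)\big)\le\mu\big([y,y+l)\big),
\]
where $y+2l$ may be included if it equals $\beta$. Taking $l$ small shows that $\mu$ has no atom in $(\alpha,\beta]$. So its distribution function is continuous and midpoint concave there, hence concave. Thus $\mu$ is a mass at $\alpha$ plus a nonincreasing density. In other words, it is a nonnegative mixture of the measures $\pi_{\alpha v}$ with $v\in[\alpha,\beta]$. It follows that $\mu(g)\le0$. By the Hahn--Banach theorem $g$ lies in the uniform closure of $\cC_{\alpha\beta}$, and Lemma \ref{lem:cone} concludes.
\end{proof}

\subsection{Arbitrary games}

Fix a game and write $S^c=S[b,\sigma_0+c]$. By (A4), $S^c+w=S[b(\cdot,\cdot-w,\cdot),\sigma_0+c+w]$. Hence (A2) with $\tau=t$, together with \eqref{eq:flow}, gives
\begin{equation}\label{eq:gain}
S^c(t,m)+w\le S^{c'}(t,m')\quad\text{if }w\ge0\text{ and }c'\ge c+K\big(w+W_1(m,m')\big).
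\end{equation}
Comparing by (A2) with a game on the line that has constant datum, we get
\begin{equation}\label{eq:local}
\inf_\mu S^c(t-\tau,\mu)\le S^c(t,m)\le\sup_\mu S^c(t-\tau,\mu),
\end{equation}
where $\mu$ ranges over the ball $W_1(\mu,m)\le C\sqrt\tau$. In particular $|S^c-c|\le\sup|\sigma_0|$. Define
\[
Z_S(t,m,v)=-\inf\{c:S^c(t,m)\ge v\}.
\]
By \eqref{eq:gain} and \eqref{eq:local} this is a level function. Its datum is $\sigma_0(m)-v$, and
\begin{equation}\label{eq:sign}
Z_S(t,m,v)+c>0\ \Rightarrow\ S^c(t,m)>v,\qquad Z_S(t,m,v)+c<0\ \Rightarrow\ S^c(t,m)<v.
\end{equation}

\begin{proposition}\label{prop:identify}
$Z_S=Z_\kappa$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:comparison} it suffices to show that $Z=Z_S$ is a solution on $\PP_2$. We show that it is a subsolution. The other half is symmetric and uses $\cD_{\alpha\beta}$.

Assume \eqref{eq:touch} and $Z(t,m,\beta)<z:=Z(t,m,\alpha)$. Suppose that $p\,\pi_{\alpha v}(h)\ge3\eta>0$ for all $v\in[\alpha,\beta]$. By Lemma \ref{lem:oleinik}, $g:=3\eta-ph$ lies in $\cC_{\alpha\beta}$. Let $\tau$ be small and put $c=-z+\eta\tau$. Let $u$ be Lipschitz and nonincreasing, equal to $\beta$ on $(-\infty,0]$ and to $\alpha$ on $[\eta\tau/2,\infty)$.

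We apply (A2) to the position $(t,m)$ in the game with datum $\sigma_0+c$, and to the position $(\tau,\delta_{\eta\tau})$ in the game on the line given by $g$ and $u$. An anticipation $a$ carries $\delta_{\eta\tau}$ to $\delta_y$, where $y=-2\eta\tau+p\int_0^\tau h(a(r))\dif r$. By Lemma \ref{lem:expansion} and the continuity of $Z$, for small $\tau$ every $(\mu,\delta_y)\in\cR$ satisfies
\[
Z(t-\tau,\mu,\alpha)+c\le-y-\eta\tau/2,\qquad Z(t-\tau,\mu,\beta)+c<0.
\]
By \eqref{eq:sign}, $S^c(t-\tau,\mu)$ is always less than $\beta$, and it is less than $\alpha$ if $y\ge0$. So $S^c(t-\tau,\mu)\le u(y)$, and (A2) gives $S^c(t,m)\le T^g_\tau u(\eta\tau)$. The right side is at most $\alpha$, because $u\le E_{\alpha\beta}(\cdot-\eta\tau/2)$ and $g\in\cC_{\alpha\beta}$. But $Z(t,m,\alpha)+c>0$, so $S^c(t,m)>\alpha$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2) and (3)]
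Proposition \ref{prop:identify} and \eqref{eq:sign} give $S^-_\kappa\le S\le S^+_\kappa$. If these inequalities also hold for $\kappa'$, then applying them to all the data $\sigma_0+c$ gives $Z_S=Z_{\kappa'}$. Thus $S^+_\kappa=S^+_{\kappa'}$. For uniqueness it therefore suffices to show that the principles $S^+_\kappa$ are distinct.

Take a nondecreasing $g$ with $g(v)=v$ on $[0,1]$, and a nonincreasing Lipschitz $u$ with $E_{01}\le u\le E_{01}(\cdot-1)$. By Lemma \ref{lem:speed} for the principle $S^+_\kappa$, there is a speed $\Lambda_\kappa\in[0,1]$ such that
\[
E_{01}(\cdot-\Lambda_\kappa t)\le T^g_tu\le E_{01}(\cdot-1-\Lambda_\kappa t).
\]
Let $\kappa$ be finite. Then $\theta(\sigma_{1,\varepsilon})$ solves a viscous conservation law with convex flux, and it converges to the entropy solution \cite{Kru70}. That solution lies between two shocks that move with the Rankine--Hugoniot speed $\pi^\kappa_{01}(g)$. By Theorem \ref{thm:tremble}(1), whose proof does not rely on this section, $\Lambda_\kappa=\pi^\kappa_{01}(g)$.

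If $\kappa=+\infty$, then $\Pi f\ge f$. So $Z_\kappa(t,\delta_x,v)\ge u(x-tg(v))-v$, which forces $\Lambda_\kappa=1$. If $\kappa=-\infty$, the reverse inequality forces $\Lambda_\kappa=0$. In all cases $\Lambda_\kappa$ is the mean of $\pi^\kappa_{01}$, which is strictly increasing in $\kappa$. This proves (2).

Equivalent principles have the same function $Z_S$, hence the same $\kappa$. Conversely, all rules between $S^-_\kappa$ and $S^+_\kappa$ are equivalent. By \eqref{eq:mirror}, the principle $\check S$ has parameter $-\kappa$. This proves (3).
\end{proof}

\section{Proof of Theorem \ref{thm:tremble}}\label{sec:tremble}

Let $u^c$ solve \eqref{eq:viscous} with $\sigma_0+c$ in place of $\sigma_0$. We write $\bm b=(b(t,u^c,x_j))_{j\le N}$. In this section constants do not depend on $N$, or on $\varepsilon$ in a bounded set.

\subsection{Estimates independent of $N$}

For fixed $N$ and $\varepsilon$ the solution depends continuously on the data. So in proving estimates we may mollify $b$ and the initial datum on $(\R^d)^N$.

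\begin{lemma}\label{lem:gradient}
For smooth data, $|D_{x_j}u^c|\le\frac KN\,\partial_cu^c$ and $1\le K\partial_cu^c$.
\end{lemma}

\begin{proof}
The linearized operator
\[
\mathcal L=\partial_t+(\bm b-2\varepsilon\kappa Du^c)\cdot D-\varepsilon\Delta+\partial_\sigma\bm b\cdot Du^c
\]
has bounded coefficients, so it obeys the maximum principle. We have $\mathcal L\partial_cu^c=0$, with initial value $1$. Differentiating in $x_j$ and using Kato's inequality gives $\mathcal L|D_{x_j}u^c|\le L_b|D_{x_j}u^c|$. Hence $|D_{x_j}u^c|\le N^{-1}\operatorname{Lip}(\sigma_0)e^{L_bt}\partial_cu^c$. It follows that
\[
\mathcal L1=\partial_\sigma\bm b\cdot Du^c\le C\partial_cu^c=\mathcal L\big((1+Ct)\partial_cu^c\big),
\]
which gives the second bound.
\end{proof}

The function $u^c$ is symmetric in $x_1,\dots,x_N$. We can thus define $Z_{N,\varepsilon}$ on $\PP^N$ by
\begin{equation}\label{eq:inverse}
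Z_{N,\varepsilon}(t,\mu^N_{\bm x},v)=-c\quad\Longleftrightarrow\quad u^c(t,\bm x)=v.
\end{equation}
By Lemma \ref{lem:gradient}, $Z_{N,\varepsilon}$ is decreasing in $v$ and $K$-Lipschitz in $(m,v)$. By the maximum principle $|Z_{N,\varepsilon}+v|\le\sup|\sigma_0|$.

For continuity in time, let $\tau\le1$ and $c=-Z_{N,\varepsilon}(t-\tau,\mu^N_{\bm x},v)-K\tau^{1/4}$. Then $u^c(t-\tau,\cdot)\le v$ on the $W_1$-ball of radius $\tau^{1/4}$ about $\mu^N_{\bm x}$. The empirical measure of \eqref{eq:particles} is outside this ball at time $\tau$ with probability at most $C\tau^{1/4}$. Since $\theta(u^c)$ is a martingale, $u^c(t,\bm x)\le v+C\tau^{1/4}$. With the symmetric bound, this gives
\[
|Z_{N,\varepsilon}(t,\cdot,\cdot)-Z_{N,\varepsilon}(t-\tau,\cdot,\cdot)|\le C\tau^{1/4}.
\]

\subsection{Passage to the limit}

Put $Z_k=Z_{N_k,\varepsilon_k}$. Along a subsequence, either $N_k\to\infty$, or $N_k=N$ is constant and $\nu=0$. Put $\cK=\PP_2$ in the first case and $\cK=\PP^N$ in the second. Extend $Z_k$ to $\cK$ by infimal convolution with $KW_1$. A further subsequence converges, uniformly on compact sets, to a level function $Z$ with datum $\sigma_0(m)-v$. We claim that $Z$ is a subsolution on $\cK$.

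Assume \eqref{eq:touch} and $Z(t,m,\beta)<Z(t,m,\alpha)$. Suppose that $\pi_{\alpha v}(h)\ge2\eta>0$ for all $v\in[\alpha,\beta]$. We may take $J$ compact and free of breaks. Adding $(\cdot-t)^2+\|\cdot-m\|^2$ to $\varphi$ makes the maximum strict and does not change $h$. We use a traveling wave as a barrier. Put
\[
q(v)=e^{-\kappa v}\int_\alpha^v(h-\eta)\dif\theta,\qquad\Psi(v)=-\int_v^\beta\frac{\mathrm dw}{q(w)}.
\]
Then $q>0$ on $(\alpha,\beta]$ and $q'+\kappa q=h-\eta$. Also $\Psi\le0$, and $\Psi(\alpha+)=-\infty$ because $q(v)\le C(v-\alpha)$. Let $\gamma=\int|D_m\varphi(t,m,\cdot)|^2\dif m$. Put $\gamma'=\gamma$ if $\gamma>0$ and $\gamma'=1$ otherwise, and let $\delta_k=\gamma'\varepsilon_k/N_k\to0$.

Because $\lambda_0>0$, the function $G(Z_k)-\varphi+\delta_k\Psi$ attains its maximum over $J\times\PP^{N_k}\times(\alpha,\beta]$, at some point $(t_k,\mu_k,v_k)$. Compare with empirical measures converging to $m$ in $W_2$ and with a fixed $v$ close to $\alpha$. This shows that the lower limit of the maxima is at least $G(Z(t,m,\alpha))-\varphi(t,m)$. Hence $M_2(\mu_k)$ is bounded. Along a subsequence $v_k\to\bar v$, and strictness of the maximum gives
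\[
t_k\to t,\qquad\mu_k\to m,\qquad M_2(\mu_k)\to M_2(m),\qquad Z(t,m,\bar v)=Z(t,m,\alpha).
\]
In particular $\mu_k\to m$ in $W_2$, and $\bar v<\beta$.

Write $\mu_k=\mu^{N_k}_{\bm y^k}$ and $\varphi_k(t,\bm x)=\varphi(t,\mu^{N_k}_{\bm x})$. Let $u=u^c$ with $c=-Z_k(t_k,\mu_k,v_k)$, and put $w=\delta_k\Psi(u)$ near $(t_k,\bm y^k)$. By \eqref{eq:inverse}, $Z_k$ is constant on the graph of $u$. So $w-\varphi_k$ has a local maximum at $(t_k,\bm y^k)$. From \eqref{eq:viscous},
\[
\partial_tw+\bm b\cdot Dw-\varepsilon_k\Delta w=\frac{\varepsilon_k}{\delta_k}\,(q'+\kappa q)(u)\,|Dw|^2.
\]
At the maximum this yields
\[
\partial_t\varphi_k+\bm b\cdot D\varphi_k-\varepsilon_k\Delta\varphi_k\le\frac{N_k|D\varphi_k|^2}{\gamma'}\big(h(v_k)-\eta\big).
\]
We have $D_{x_j}\varphi_k=N_k^{-1}D_m\varphi(x_j)$ and $\Delta\varphi_k=\int\operatorname{div}_xD_m\varphi\dif\mu_k+O(1/N_k)$. Since $\varepsilon_k\to\nu$ and $\varepsilon_k/N_k\to0$, we obtain in the limit
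\[
h(\bar v)\le\frac\gamma{\gamma'}\big(h(\bar v)-\eta\big).
\]
This is absurd if $\gamma>0$. If $\gamma=0$, then $h$ is a constant not less than $2\eta$, and it is absurd again. The claim is proved.

The functions $-u^c$ solve \eqref{eq:viscous} for the mirror games and $-\kappa$, so $Z$ is also a supersolution. By Lemma \ref{lem:comparison} and Proposition \ref{prop:scheme}, $Z=Z_\kappa$ on $\cK$. Returning to the position $(t,m)$ of the theorem, we have shown for the whole sequence that
\begin{equation}\label{eq:limit}
Z_{N_k,\varepsilon_k}(t,\mu^{N_k}_{\bm x^k},v_k)\to Z_\kappa(t,m,v)\quad\text{whenever }v_k\to v.
\end{equation}
Part (1) follows from \eqref{eq:inverse} with $c=0$.

\subsection{The $N$-player system}

Let $\kappa=0$. All the functions $\sigma^i$ in \eqref{eq:system} solve the same linear equation, so $|\sigma^i-\sigma^j|\le2\omega_N$. Hence $\sigma^i$ solves \eqref{eq:viscous} with $b(t,\sigma^i,x_j)$ replaced by $b(t,\sigma^i,x_j)+e_j(t,\bm x)$. The $e_j$ and the error in the datum are bounded by $\delta=(1+2L_b)\omega_N$. Mollifying the data of $u^c$ increases $\delta$ by an arbitrarily small amount.

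Put $c(t)=\delta(1+Kt)$. By Lemma \ref{lem:gradient},
\[
c'(t)\,\partial_cu^c\ge\delta\sum_j|D_{x_j}u^c|.
\]
So $u^{c(t)}(t,\bm x)$ is a classical supersolution of the perturbed equation, and $u^{-c(t)}(t,\bm x)$ is a subsolution. Thus $u^{-c(t)}\le\sigma^i\le u^{c(t)}$. This means that $|Z_{N,\varepsilon}(t,\mu^N_{\bm x},\sigma^i(t,\bm x))|\le C\omega_N$, and part (2) follows from \eqref{eq:limit}. \qed

\section{Proof of Theorem \ref{thm:nash}}\label{sec:nash}

\subsection{Monotone couplings}

Put $F(v)=\sigma_0(\Phi^v_{0,t}m)-v$. Since $b$ is diagonal and nondecreasing in $\sigma$, raising the anticipation lowers every coordinate of every trajectory. If $\sigma_0$ is increasing, then $F$ is strictly decreasing at every position. So $Z_\kappa=F$, and the unique equilibrium is selected.

Let $\sigma_0$ be decreasing, so that $\sigma_0(\Phi^a_{0,t}m)$ is nondecreasing in $a$. If $\kappa=+\infty$, the scheme gives the supremum of $\sigma_0(\Phi^a_{0,t}m)-a(t)$ over nondecreasing anticipations $a\ge v$ that jump only on the grid. Replacing $a$ by the constant $a(t)$ shows that $Z_\kappa(t,m,v)=\sup_{w\ge v}F(w)$. Both endpoints of the zero set of this function are zeros of $F$. The case $\kappa=-\infty$ is symmetric.

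Now let $\kappa$ be finite. We show that the martingale $U^c_r=\theta(u^c(t-r,\bm X_r))$ along \eqref{eq:particles} hardly moves. Suppose first that the data are smooth. As $b$ is diagonal, each component of $Du^c$ solves a homogeneous linear equation, so $Du^c\le0$. Hence $R=\partial_c\theta(u^c)>0$ satisfies
\[
\partial_tR+\bm b\cdot DR-\varepsilon\Delta R=-(\partial_\sigma\bm b\cdot Du^c)R\ge0.
\]
So $R(t-r,\bm X_r)$ is a positive supermartingale. It reaches a level $A$ with probability at most $R(t,\bm x)/A$. Until it does, $|D\theta(u^c)|^2\le K^2A^2/N$ by Lemma \ref{lem:gradient}. For $|c|\le1$, Doob's inequality therefore gives
\[
E\sup_r|U^c_r-U^c_0|\le C\big(R(t,\bm x)/A+A\sqrt{\varepsilon/N}\big).
\]
Since $\int_{-1}^1R(t,\bm x)\dif c\le C$, the choice $A=(N/\varepsilon)^{1/4}$ yields
\begin{equation}\label{eq:frozen}
\int_{-1}^1E\sup_r|U^c_r-U^c_0|\dif c\le C(\varepsilon/N)^{1/4}.
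\end{equation}
Mollification preserves our hypotheses, so \eqref{eq:frozen} holds without the extra smoothness.

Take $N_k\to\infty$, $\varepsilon_k\to\nu$, and $\mu^{N_k}_{\bm x^k}\to m$ in $W_2$. Given a small $\delta>0$, choose $c_k\in[\delta,2\delta]$ for which the integrand in \eqref{eq:frozen} tends to zero. Along a subsequence, $c_k\to c$ and $u^{c_k}(t,\bm x^k)\to v$. The anticipation in \eqref{eq:particles} then tends to the constant $v$, uniformly in probability. By Gronwall's lemma and the law of large numbers, the final empirical measure converges to $\Phi^v_{0,t}m$. Hence $F(v)=-c$. By \eqref{eq:limit}, also $Z_\kappa(t,m,v)=-c<0$. So $v\to S^+_\kappa(t,m)$ as $\delta\to0$, and $F(S^+_\kappa(t,m))=0$. For $S^-_\kappa$ use $[-2\delta,-\delta]$ instead. This proves part (1).

\subsection{A game in which the unique equilibrium is not selected}

Let $k(t)=\frac\pi2\sin(\pi t)$, so that $\int_0^1k=1$ and $\int_0^2k=0$. Let $\iota$ be smooth, bounded and Lipschitz, with $\iota'>0$ and $\iota(\sigma)=\sigma$ on $[-1,2]$. For a Lipschitz function $u:\R\to[0,1]$ put
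\[
b(t,\sigma)=\big((2+k(t))\iota(\sigma),\ 2\iota(\sigma)\big),\qquad\sigma_0(m)=u(\xi),\qquad\xi=\int(x^1-x^2)\dif m.
\]
For $\sigma\in[-1,2]$ this field is the best response to a time-dependent quadratic Lagrangian with terminal cost $\sigma(x^1+x^2)$. Condition \eqref{eq:nash} becomes $\sigma=u(\xi-\sigma\int_0^tk)$. At $t=2$ the only equilibrium is $u(\xi)$.

Suppose a rule $S$ satisfies (A2) and selects a Nash equilibrium in all these games. For $l\in(0,1)$ let $u_l$ be continuous, equal to $1$ on $(-\infty,0]$, equal to $0$ on $[l,\infty)$, and affine in between. By (A2) with $\tau=t$, the selected value is a nonincreasing function $S_l(t,\xi)$ of $\xi$. At $t=1$ the only possible equilibria are $0$, $1$ and $(\xi-l)/(1-l)$, and the last is strictly increasing in $\xi$. So there is $\xi_l$ such that $S_l(1,\cdot)$ equals $1$ to the left of $\xi_l$ and $0$ to the right.

Now (A2) with $\tau=1$ gives $S_l(2,\xi_l+y)\le S_{l'}(2,\xi_{l'}+y')$ for all $l,l'$ and all $y>y'$. Since $S_l(2,\cdot)=u_l$, all the functions $u_l$ would be translates of one another. This is false, so no such rule exists.

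Finally, take a smooth $u$ with $u'<-1$ somewhere. For every $N$ the entropy solution is $\sigma_N(t,\bm x)=w(t,\xi)$, where $\xi$ is evaluated at $\mu^N_{\bm x}$ and $w$ is the entropy solution of $\partial_tw+k(t)w\,\partial_\xi w=0$ with datum $u$. On $[1,2]$ this is the Burgers equation, with $\xi$ reversed, run for one unit of time. Oleinik's inequality \cite{Daf16} gives $\partial_\xi w(2,\cdot)\ge-1$. So $w(2,\cdot)\ne u$ on a set of positive measure. This proves part (2). \qed

In \cite{Gra25a} the function $\sigma_0$ is also assumed to have bounded support. By finite speed of propagation, cutting $\sigma_0$ off far away does not affect the counterexample to the conjecture.

\section{Conclusion}\label{sec:conclusion}

Under the four axioms, choosing a selection principle for games with scalar coupling amounts, apart from ties, to choosing one number $\kappa$. Symmetry removes that choice as well. A jump between two values then moves with the plain average of the best responses to all intermediate values. This is the Rankine--Hugoniot condition, and it has the same form as the Laplacian belief in the theory of global games \cite{MS03}. The price of consistency is that the selected value is sometimes not an equilibrium.

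Some questions remain. Our axioms concern rules on the whole class of games, and the proof compares a given game with auxiliary ones on the line. A smaller class might admit more rules. The scale on which $\sigma$ is measured is also part of the data, since (A4) and the mirror image refer to it. Without (A4) one can conjugate by any bi-Lipschitz change of scale, and it is natural to ask whether every rule satisfying (A1)--(A3) is a limit of such conjugates. Axiom (A3) was used only to make the speed of a jump linear in the best response, and we have not determined which nonlinear averages appear without it. Finally, (A2) uses the order of the real line, and it is not clear what should replace it when $\sigma$ is a vector.

\end{document}
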